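# A Short Proof that Wide URLLC Transmissions Reduce Blocking in Wide-Band Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A base station serving Ultra Reliable Low Latency Communications (URLLC) traffic can send a packet quickly over a large bandwidth or slowly over a small one. Anand and de Veciana compared these choices in a multi-class loss model with Poisson arrivals and no re-transmissions. Their main theorem takes a class with load below one, divides its bandwidth by a positive integer $q$, and multiplies its transmission time by $q$. It states that no blocking probability increases, provided the system bandwidth is large enough. We give a short proof based on one observation: adding an independent scaled Poisson variable to two random variables preserves the property that the tail of one is negligible relative to that of the other. For fixed positive loads, the proof also shows that: 1) the load need not be below one; 2) $q$ may be any real number greater than one; and 3) for every class, the ratio of the new blocking probability to the old one tends to zero as the system bandwidth grows.

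## I. Introduction

URLLC packets in 5G networks have deadlines of about a millisecond, which leaves little room for queuing. A natural model therefore transmits each packet on arrival, and drops it if too little bandwidth is free. In an Orthogonal Frequency Division Multiple Access (OFDMA) system, a packet occupies a rectangle in the time-frequency plane. The channel code fixes the area of the rectangle, and the designer chooses its shape. A 'tall' transmission takes more bandwidth and releases it sooner. A 'wide' one takes less and holds it longer.

Anand and de Veciana [1, Theorem 1] state that, at large system bandwidth, widening the transmissions of one lightly loaded class by an integer factor benefits every class. Their intuition is that widening preserves the mean bandwidth demand and lowers its variance.

Two obstacles separate this intuition from a proof. First, blocking is the event that the demand lies in a short window just below the system bandwidth, so its probability is sensitive to rounding. Second, the comparison must hold in the presence of the other classes, whose packets may be much larger. In this paper we remove both obstacles with the same lemma.

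### A. Related Work

The model and the theorem are those of [1], and our comments refer to its April 2018 version. The argument there compares sums over the blocking states of the two systems. It re-indexes one of these sums, and then asserts the decisive large-bandwidth inequality without a derivation. The re-indexing can also omit blocking states, as we show at the end of Sec. II. Yang et al. restate the result in work on network slicing [2, Theorem 1], [3, Lemma 1], keeping the restrictions on the load and on $q$. We know of no other proof of the multi-class statement.

The underlying queue is the multi-rate Erlang loss system, whose stationary distribution is classical [4]–[6]. For one class and integer $q$, the comparison follows from the economy of scale of Erlang's formula, see Smith and Whitt [7]. For several classes, blocking probabilities have been estimated by changes of measure when the loads grow with the capacity [8], [9]. Here the loads are fixed, and we need no such estimates.

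Our lemma is proved by splitting a convolution at a fixed threshold. This is a standard device in the study of convolution tails, see e.g. [10], [11], and we claim no novelty for it. What we add is the observation that it settles both obstacles above.

### B. Our Contributions

We work in the one-shot transmission model of [1], with all loads positive and fixed.

1. *A short, complete proof:* We derive Theorem 1 of [1] from the classical stationary distribution, two elementary Poisson estimates, and one lemma. The proof never enumerates or matches blocking states, and it uses no result proved in [1].
2. *A stronger statement:* The same proof covers every real factor $q>1$ and every positive load. It shows that the ratio of the blocking probabilities vanishes as the system bandwidth tends to infinity.

We do not revisit the capacity scaling laws or the re-transmission schemes studied in [1].

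### C. Organization

Sec. II gives the model and the theorem, and Sec. III concludes. The proof is in the Appendix.

## II. Performance Analysis: One-Shot Transmission

### A. System Model

A base station has bandwidth $W$ and serves $C$ classes of packets. The classes arrive as independent Poisson processes with rates $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_C)$. We take all rates to be positive, since a class without traffic can be deleted.

A class $c$ packet is sent once, using bandwidth $h_c>0$ for a time $s_c>0$. Write $\mathbf h=(h_1,\dots,h_C)$ and $\mathbf s=(s_1,\dots,s_C)$. The *load* of class $c$ is $\rho_c:=\lambda_cs_c$. The $h_c$ and $W$ are arbitrary positive real numbers.

**Assumption 1 (Immediate scheduling).** An arriving class $c$ packet starts at once if the free bandwidth is at least $h_c$, and is *blocked* and lost otherwise. Transmissions in progress are never interrupted.

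Let $p_{b,c}(\mathbf h,\mathbf s,\boldsymbol\lambda,W)$ be the steady-state probability that a class $c$ arrival is blocked.

### B. Infinite System Bandwidth

Let $N_1,\dots,N_C$ be independent Poisson variables with means $\rho_1,\dots,\rho_C$. They describe the numbers of active transmissions in steady state when $W=\infty$. The bandwidth in use is then

$$
X:=\sum_{j=1}^C h_jN_j. \tag{1}
$$

### C. Effect of Finite System Bandwidth

For finite $W$, the stationary distribution of the numbers of active transmissions is that of $(N_1,\dots,N_C)$ conditioned on $X\le W$. This is the classical product form. It holds for any holding time distributions with means $s_c$, including deterministic ones, see [4], [5] and [6, Theorem 2 and Example 2]. Poisson arrivals see the stationary distribution [12], so

$$
p_{b,c}(\mathbf h,\mathbf s,\boldsymbol\lambda,W)=\frac{P(W-h_c<X\le W)}{P(X\le W)}. \tag{2}
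$$

This formula is also the starting point of [1], and it is the only fact we take from the literature. The following result is proved in the Appendix.

**Theorem 1.** *Consider the one-shot model under Assumption 1, with $\mathbf h,\mathbf s,\boldsymbol\lambda$ positive and fixed. For a class $i$ and a real number $q\ge1$, let*

$$
\mathbf h':=(h_1,\dots,h_i/q,\dots,h_C),\qquad \mathbf s':=(s_1,\dots,qs_i,\dots,s_C).
$$

*Then for every class $c$ there is a $\tilde W_c$ such that*

$$
p_{b,c}(\mathbf h,\mathbf s,\boldsymbol\lambda,W)\ \ge\ p_{b,c}(\mathbf h',\mathbf s',\boldsymbol\lambda,W)\qquad\text{for all } W>\tilde W_c. \tag{3}
$$

*If $q>1$, then moreover*

$$
\lim_{W\to\infty}\frac{p_{b,c}(\mathbf h',\mathbf s',\boldsymbol\lambda,W)}{p_{b,c}(\mathbf h,\mathbf s,\boldsymbol\lambda,W)}=0. \tag{4}
$$

*Remarks:* Theorem 1 of [1] is statement (3) for integer $q$ and $\rho_i<1$.

Suppose that all packets have deadline $d$, and that $s_i\le d$ for every $i$. Since $q$ may be real, we can apply the theorem to each class in turn with $q=d/s_i$. Thus, for all large $W$, using the whole deadline gives every class a blocking probability no larger than under the given allocation. The assumption in [1] that $d$ is an integer multiple of each $s_i$ is not needed.

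The threshold $\tilde W_c$ cannot be dropped, or even chosen independently of the loads. To see this, take $\mathbf h=(1,2)$, $i=2$, $q=2$, and any odd positive integer $W$. In the original system, class 1 is blocked in the states with $n_1+2n_2=W$, where $n_j$ counts the active class $j$ transmissions. All these states have $n_1\ge1$. Hence the blocking probability of class 1 tends to zero as $\rho_1\to0$ with $\rho_2$ fixed. After widening, class 1 is blocked in the states with $n_1+n_2=W$. By (2), its blocking probability is then at least $e^{-\rho_1-2\rho_2}(2\rho_2)^W/W!$, which does not tend to zero. So the inequality in (3) is reversed at this $W$ when $\rho_1$ is small.

The same example shows the omission mentioned in Sec. I-A. Of the states with $n_1+n_2=W$, the re-indexed sum in [1] includes only those with $n_2$ even.

## III. Conclusions

In the one-shot loss model with fixed positive loads, widening one class by any factor greater than one lowers every blocking probability once the system bandwidth is large enough. The proof has two ingredients: blocking is asymptotically a tail probability of the demand, and widening makes that tail negligible. Each is elementary for a single class, and each survives the addition of the other classes. We have not estimated the threshold $\tilde W_c$, which would be needed to apply the result at a prescribed bandwidth.

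## Appendix

For real random variables $U$ and $V$, write $U\prec V$ if $P(V>x)>0$ for all $x$ and

$$
\frac{P(U>x)}{P(V>x)}\to0\qquad\text{as }x\to\infty.
$$

### A. Tail Comparisons

**Lemma 1 (One class).** *Let $h,\rho>0$ and $q>1$. Let $M$ and $M'$ be Poisson with means $\rho$ and $q\rho$. Then*

$$
\text{(a)}\quad hM-h\prec hM,\qquad\qquad\text{(b)}\quad (h/q)M'\prec hM.
$$

*Proof.* By rescaling, assume $h=1$. Summing the identity $P(M=n+1)=\frac{\rho}{n+1}P(M=n)$ over $n\ge k$ gives

$$
P(M\ge k+1)\le\frac{\rho}{k+1}\,P(M\ge k),\qquad k=0,1,\dots,
$$

which proves (a).

Iterating the same inequality for $M'$ gives $P(M'\ge m)\le(q\rho)^m/m!$. For $x>0$, put $k=\lfloor x\rfloor+1$ and $m=\lfloor qx\rfloor+1\ge k$. Then

$$
\frac{P(M'/q>x)}{P(M>x)}\le\frac{P(M'\ge m)}{P(M=k)}\le e^{\rho}q^m\rho^{m-k}\,\frac{k!}{m!}\le e^{\rho}q^m\Big(\frac\rho k\Big)^{m-k}.
$$

The logarithm of the last expression is $-(q-1)x\log x+O(x)$, which tends to $-\infty$. This proves (b). ∎

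**Lemma 2 (Adding a class).** *Let $Y=hM$, where $h>0$ and $M$ is Poisson with positive mean and independent of $(U,V)$. If $U\prec V$, then $U+Y\prec V+Y$.*

*Proof.* Given $\varepsilon>0$, choose $K$ such that $P(U>t)\le\varepsilon P(V>t)$ for all $t\ge K$. Condition on $Y$, and apply this bound with $t=x-Y$ when $Y\le x-K$. This gives

$$
P(U+Y>x)\le\varepsilon\,P(V+Y>x)+P(Y>x-K).
$$

By independence,

$$
P(V+Y>x)\ge P(V>K+h)\,P(Y>x-K-h)>0.
$$

Therefore

$$
\frac{P(U+Y>x)}{P(V+Y>x)}\le\varepsilon+\frac1{P(V>K+h)}\cdot\frac{P(Y>x-K)}{P(Y>x-K-h)}.
$$

The last fraction tends to zero by Lemma 1(a), and $\varepsilon$ was arbitrary. ∎

### B. Proof of Theorem 1

For $q=1$ the two systems coincide, so let $q>1$. The demand (1) of the widened system is

$$
X':=(h_i/q)N_i'+\sum_{j\ne i}h_jN_j,
$$

where $N_i'$ is Poisson with mean $q\rho_i$ and independent of $N_1,\dots,N_C$.

Apply Lemma 1(a) to class $c$ and Lemma 1(b) to class $i$. In each case, add the remaining classes one at a time using Lemma 2. We obtain

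$$
X-h_c\prec X\qquad\text{and}\qquad X'\prec X. \tag{5}
$$

Put $x=W-h_c$ and let $W\to\infty$. By (2) and the first relation in (5),

$$
p_{b,c}(\mathbf h,\mathbf s,\boldsymbol\lambda,W)\ \ge\ P(X>x)-P(X-h_c>x)=(1-o(1))\,P(X>x).
$$

Since $h_c'\le h_c$ and $P(X'\le W)\to1$, formula (2) and the second relation in (5) give

$$
p_{b,c}(\mathbf h',\mathbf s',\boldsymbol\lambda,W)\ \le\ \frac{P(X'>x)}{P(X'\le W)}=o\big(P(X>x)\big).
$$

Dividing proves (4), and (3) follows. ∎
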